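\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Dimension-free Cheeger--Buser inequalities for the Babu\v{s}ka--Aziz
constant of convex domains and the robustness of the CRVPINN Stokes loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cheeger--Buser inequalities for the Babu\v{s}ka--Aziz constant}
\institute{}
\maketitle

\begin{abstract}
The Babu\v{s}ka--Aziz (inf-sup) constant $\beta$ of the divergence decides how
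well a robust variational loss for the Stokes equations controls the true error.
We determine this constant, up to absolute factors, for every bounded convex
domain in every dimension $d\ge2$. It is comparable to Escobar's isoperimetric
constant: the least ratio between the area of a cut and the area of the smaller
of the two parts into which the cut divides the boundary. The factors are far
from optimal, but they depend neither on the domain nor on $d$. In particular,
$\beta$ has order $1/d$ for the cube and for the regular simplex. For the
forward--backward difference scheme of the CRVPINN method on the unit cube, with
$N\ge3$ subdivisions per side, we prove that the discrete constant also has order
$1/d$, uniformly in $N$. On these grids, and on convex domains of inradius at
most $1/2$, the best robustness constant of the loss has order $\beta^2$.
\keywords{Babu\v{s}ka--Aziz inequality \and Stokes equations \and
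Isoperimetric constants \and Convex domains \and Robust loss \and
Physics-Informed Neural Networks}
\end{abstract}

\section{Introduction}

One attraction of neural network solvers for Partial Differential Equations is
that their formulation hardly changes with the spatial dimension. This is true of
Physics-Informed Neural Networks \cite{raissi}, of their variational version
\cite{kharazmi}, and of the robust variational method of \cite{rojas}. In the
last method the loss $\mathcal L$ is the squared dual norm of the residual, and
it is equivalent to the error $e$. With the adjoint graph norm on the test space,
the equivalence reads
\begin{equation}\label{eq:robust}
  \gamma\,\|e\|\le\sqrt{\mathcal L}\le\|e\|.
\end{equation}
The collocation variant, CRVPINN, was introduced in \cite{los}. S\l{}u\.zalec,
\L{}o\'s, Vilkha and Paszy\'nski \cite{source} derive \eqref{eq:robust} for its
Stokes formulation on the square. Their argument rests on a discrete
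Babu\v{s}ka--Aziz inequality, which they state without proof and illustrate
numerically. This raises the question of how $\gamma$ depends on the domain and
on the dimension.

The quantity behind $\gamma$ is the constant
\begin{equation}\label{eq:beta}
  \beta(\Omega)=\inf_{p\in L^2_0(\Omega)}\ \sup_{\bm v\in H^1_0(\Omega)^d}
  \frac{(p,\dv\bm v)}{\|p\|\,\|\nabla\bm v\|}.
\end{equation}
Its value is known for few domains, among them balls and ellipsoids (see
\cite{ccdl}) and, recently, regular polygons \cite{liu1}. Verified bounds are
available for the three-dimensional cube \cite{liu2}. For planar star-shaped
domains there are the lower bounds of Horgan and Payne \cite{hp} and of Costabel
and Dauge \cite{cd}. The latter paper also bounds $\beta$ from above for planar
domains with a small cut. In higher dimensions, Dur\'an's estimate \cite{duran}
contains a factor depending on $d$. Zsupp\'an \cite{zsuppan} compared $\beta$
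with the constant of a weighted Poincar\'e inequality, which Chua and Wheeden
\cite{cw} had estimated on convex domains in terms of the eccentricity.
Geometry-adapted pressure norms are used for preconditioning in \cite{xxg}, and
mesh-independent bounds for staggered differences go back to \cite{ss}. In a
fixed dimension, $\beta$ is comparable on convex domains to the ratio of the
inradius $\rho$ to the diameter $D$. To our knowledge, its order as $d$ grows was
not known even for the cube.

In this paper we find a geometric quantity that is comparable to $\beta$ in all
dimensions at once. It is the constant that Escobar \cite{escobar} used to study
the Steklov problem,
\begin{equation}\label{eq:escobar}
  \Es(\Omega)=\inf_{A\subset\Omega}
  \frac{|\partial A\cap\Omega|}
       {\min\{|\partial A\cap\partial\Omega|,\ |\partial\Omega\setminus\partial A|\}}.
\end{equation}
Here $A$ has finite perimeter, $\partial A$ is its essential boundary, and
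$|\cdot|$ denotes surface area. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
  c\,\Es(\Omega)\le\beta(\Omega)\le C\,\Es(\Omega)
\end{equation}
for every bounded convex $\Omega\subset\R^d$, $d\ge2$, with absolute constants
$c,C>0$. This is a counterpart, for the Stokes pressure, of the inequalities of
Cheeger and Buser for the Laplacian. The ratio $\rho/D$ cannot play this role. We
show that the best constant in the bound $\beta\ge c_d\,\rho/D$ for convex
domains has order $1/d$.

We then return to the scheme of \cite{source} on the unit cube of $\R^d$.
Theorem~\ref{thm:discrete} shows that its Babu\v{s}ka--Aziz constant has order
$1/d$ on every grid with $N\ge3$. By Theorem~\ref{thm:loss}, the best $\gamma$ in
\eqref{eq:robust} has order $d^{-2}$ on these grids, and order $\Es(\Omega)^2$ on
convex domains with $\rho\le1/2$.

Whitney decompositions and Vitali coverings lose factors that grow with $d$, so
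the proof of \eqref{eq:main} avoids them. We localize by conditioning on a
Gaussian observation. This device comes from Eldan's stochastic localization
\cite{eldan}, in the form used by Klartag and Putterman \cite{kp}. Passing from a
spectral gap to isoperimetry by smoothing is an idea of Ledoux \cite{ledoux}, and
the largest scale is handled by a theorem of E.~Milman \cite{milman}. The new
steps are a summation over boundary layers (Lemma~\ref{lem:lower}) and a
dimension-free covering lemma (Lemma~\ref{lem:cover}).

\section{Mathematical framework}

Throughout, $\Omega\subset\R^d$ is bounded, open and convex, and $d\ge2$. The
letters $c,C$ denote positive absolute constants, and $a\asymp b$ means
$cb\le a\le Cb$. Let $m$ be the Lebesgue measure on $\Omega$ and $m_\partial$ the
surface measure on $\partial\Omega$, both divided by the volume $|\Omega|$. We
write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(m)$ and $L^1(m)$, and
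$\bar f$ for the mean of $f$. Matrices carry the Frobenius norm. The total
variation $\TV(f)$ in $\Omega$ and the relative perimeter $\Per(A)=\TV(\one_A)$
are also divided by $|\Omega|$. We put
\begin{equation}
  \delta(x)=\dist(x,\partial\Omega),\qquad
  \Omega_s=\{\delta>s\},\qquad
  \ell=|\Omega|/|\partial\Omega|.
\end{equation}
The function $\delta$ is concave, so the sets $\Omega_s$ are convex. As $s\to0$,
the measures $s^{-1}\one_{\{\delta\le s\}}m$ converge weakly to $m_\partial$.

We use two known results. First, $\Es=\Es(\Omega)$ is the largest constant such
that
\begin{equation}\label{eq:trace}
  \Es\,\min_{b\in\R}\int|f-b|\,dm_\partial\le\|\nabla f\|_1
  \qquad\text{for all Lipschitz } f,
\end{equation}
and it is positive \cite[Chap.~9]{mazya}. Cutting $\Omega$ by a hyperplane shows
that $\Es\le1$.

Second, let $\mu(\Omega)$ be the first positive Neumann eigenvalue of $-\Delta$,
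and let
\begin{equation}
  \Ch(\Omega)=\inf_{0<m(A)\le1/2}\frac{\Per(A)}{m(A)},\qquad
  M(\Omega)=\sup_{|\nabla f|\le1}\ \min_{b\in\R}\|f-b\|_1 .
\end{equation}
E.~Milman's theorem \cite{milman} states that for convex domains
\begin{equation}\label{eq:milman}
  \Ch(\Omega)\asymp\sqrt{\mu(\Omega)}\asymp1/M(\Omega).
\end{equation}
Since Lipschitz functions extend with the same constant, we also have
\begin{equation}\label{eq:subset}
  M(K)\le M(\Omega)/m(K)\qquad\text{for open convex }K\subset\Omega .
\end{equation}

\begin{lemma}[Boundary layers]\label{lem:layer}
For $s>0$ and Lipschitz $G\ge0$,
\begin{equation}\label{eq:layer}
  \frac1s\int_{\{\delta\le s\}}G\,dm\le\int G\,dm_\partial+\|\nabla G\|_1 .
\end{equation}
Moreover, $m(\delta\le s)\le s/\ell$, $m(\Omega_s)\le e^{-s/\ell}$ and
$\|\delta\|^2\le2\ell^2$.
\end{lemma}

\begin{proof}
By concavity, $\int\nabla\delta\cdot\nabla\psi\,dm\ge0$ for Lipschitz $\psi\ge0$
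vanishing on $\partial\Omega$. Take
$\psi=G\,(\min\{\delta/t,1\}-\min\{\delta/s,1\})$ with $t<s$, use
$|\nabla\delta|=1$, and let $t\to0$. This gives \eqref{eq:layer}, and $G=1$ gives
$m(\delta\le s)\le s/\ell$. By Pr\'ekopa's theorem \cite{prekopa},
$\log m(\Omega_s)$ is concave in $s$. At $s=0$ it has value $0$ and slope
$-1/\ell$. The last two bounds follow. \qed
\end{proof}

Let $\NN(p)=\sup_{\bm v\in H_0^1}(p,\dv\bm v)/\|\nabla\bm v\|$, so that
$\NN(p)\le\|p\|$. Let $\kappa$ be the largest constant such that
\begin{equation}\label{eq:kappa}
  \kappa\,\|p-\bar p\|\le\|\delta\nabla p\|
  \qquad\text{for all locally Lipschitz }p\in L^2(\Omega).
\end{equation}
The comparison of $\beta$ with $\kappa$ is known \cite{duran,zsuppan}. We include
a proof to exhibit the constants.

\begin{lemma}\label{lem:reduction}
Every $p\in L^2(\Omega)$ is an orthogonal sum $p_0+q$ with $q$ harmonic and
\begin{equation}\label{eq:split}
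  \|p_0\|^2+\tfrac14\|\delta\nabla q\|^2\le\NN(p)^2 .
\end{equation}
Furthermore, $\kappa/2\le\beta\le2\kappa$.
\end{lemma}

\begin{proof}
The orthogonal complement of the harmonic functions is $\Delta H^2_0(\Omega)$, so
$p=\Delta\phi+q$ with $\phi\in H_0^2$. The Riesz representative of
$\bm v\mapsto(\Delta\phi,\dv\bm v)$ is $\nabla\phi$. It is orthogonal to the
representative for $q$, because $(q,\Delta\phi)=0$. Hence
$\NN(p)^2=\|\Delta\phi\|^2+\NN(q)^2$.

Let $\eta=(\delta-t)_+$ with $t>0$. For harmonic $f$,
\[
  \int|\nabla(\eta^2f)|^2
  =\int|\nabla\eta^2|^2f^2+\int\nabla f\cdot\nabla(\eta^4f)=4\int\eta^2f^2 .
\]
Testing with $\bm v=-\eta^2\nabla q$ gives $\NN(q)\ge\frac12\|\eta\nabla q\|$,
and $t\to0$ gives \eqref{eq:split}.

If $\bar p=0$, then $\bar q=0$, so $\beta\ge\min\{1,\kappa/2\}$. Applying
\eqref{eq:split} to an affine $p$ of mean zero shows that $\kappa\le2$. Finally,
Hardy's inequality $\|\bm v/\delta\|\le2\|\nabla\bm v\|$ for convex domains
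\cite{mmp} gives $\NN(p)\le2\|\delta\nabla p\|$, so $\beta\le2\kappa$. \qed
\end{proof}

We now define smoothing at the length scale $1/\lambda$. Let $X$ have law $m$,
let $Z$ be an independent standard Gaussian vector, and let $Y=X+Z/\lambda$. The
law of $X$ given $Y=y$ is the probability measure $m_y$ on $\Omega$ with density
proportional to $e^{-\lambda^2|x-y|^2/2}$. For bounded $f$ on $\Omega$ and
bounded $\xi$ on $\R^d$, set
\begin{equation}
  Tf(y)=\int f\,dm_y,\qquad T^*\xi(x)=\EE\,\xi(x+Z/\lambda),\qquad
  Q_\lambda=T^*T .
\end{equation}
Write $\|\xi\|_Y^2=\EE\,\xi(Y)^2$. The operators $T$ and $T^*$ are mutually
adjoint contractions for the norms $\|\cdot\|$ and $\|\cdot\|_Y$, and
$\EE\,m_Y=m$.

\begin{lemma}[Gaussian smoothing]\label{lem:gauss}
\begin{enumerate}
\item[(a)] $|\nabla T^*\xi|^2\le\lambda^2\,T^*(\xi^2)$.
\item[(b)] If $0\le\xi\le1$, then
  $T^*\xi(x')^2\le e^{\lambda^2|x-x'|^2}\,T^*\xi(x)$.
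\item[(c)] If $K\subset\Omega$ is open and convex and $p$ is Lipschitz on $K$, then
  \[
    \min_{b}\int_K(p-b)^2\,dm_y\le\lambda^{-2}\int_K|\nabla p|^2\,dm_y .
  \]
\item[(d)] $\|f-Q_\lambda f\|_1\le2\lambda^{-1}\TV(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\theta$ we have
$\theta\cdot\nabla T^*\xi(x)=\lambda\,\EE[(\theta\cdot Z)\,\xi(x+Z/\lambda)]$, so
the Cauchy--Schwarz inequality gives (a). It also gives (b), because the ratio of
the Gaussian densities centred at $x'$ and at $x$ has second moment
$e^{\lambda^2|x-x'|^2}$ under the latter.

By Caffarelli's contraction theorem \cite{caffarelli}, the normalized restriction
of $m_y$ to $K$ is the image of the law of $Z/\lambda$ under a $1$-Lipschitz map.
It therefore inherits the Gaussian Poincar\'e inequalities in $L^2$ and $L^1$.
The first is (c). The second reads
$\int|f-Tf(y)|\,dm_y\le\sqrt{\pi/2}\,\lambda^{-1}\int|\nabla f|\,dm_y$. Since
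$\|f-Q_\lambda f\|_1\le\EE|f(X)-Tf(Y)|$, averaging proves (d) for Lipschitz $f$.
The general case follows by approximation. \qed
\end{proof}

\begin{lemma}[Distribution of the depth]\label{lem:depth}
Let $w=(T\delta^2)^{1/2}$ and $s>0$, and put
$\varphi_s=(s/(2\delta))^{1/2}\,\one_{\Omega_{s/2}}$. For every $y$,
\begin{equation}
  m_y(\delta\le s)\le\frac{2s}{w(y)},\qquad
  m_y(s<\delta\le2s)\le16\,\bigl(T\varphi_s(y)\bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $S(t)=m_y(\Omega_t)$ is continuous, log-concave by Pr\'ekopa's
theorem, and $S(0)=1$. Let $a=1-S(s)$, which we may assume positive. For $t\ge s$
we have $S(t)\le S(s)^{t/s}\le e^{-at/s}$. Hence
\[
  w^2=\int_0^\infty2tS(t)\,dt\le s^2+2s^2/a^2\le3s^2/a^2,
\]
which proves the first bound.

Let $b=S(s/2)$, which we may also assume positive, and choose $t$ with
$S(t)=b/2$. Integrating over $\{s/2<\delta\le t\}$ gives
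$(T\varphi_s)^2\ge b^2s/(8t)$. Log-concavity gives $S(s)\le b^2$, and this
settles the case $t\le2s$. If $t>2s$, then
\[
  \log\frac{S(s)}{S(2s)}\le\frac{s}{t-s}\log\frac{S(s)}{S(t)}\le\frac{2s}{t},
\]
so $S(s)-S(2s)\le2sb^2/t\le16(T\varphi_s)^2$. \qed
\end{proof}

\section{Theoretical foundations of the Stokes inf-sup condition on convex domains}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $d\ge2$ and every
bounded open convex $\Omega\subset\R^d$,
\[
  c\,\Es(\Omega)\le\beta(\Omega)\le C\,\Es(\Omega).
\]
\end{theorem}

The proof uses four lemmas. The first two give the lower bound and the other two
lead to the upper bound. We write $B=2/\Es$.

\begin{lemma}\label{lem:consequences}
For Lipschitz $F$ and $t>0$,
\begin{equation}\label{eq:strip}
  \int_{\{\delta\le t\}}|F|\,dm\le3tB\,\|\nabla F\|_1+\frac{2t}{\ell}\|F\|_1 .
\end{equation}
Moreover, $M(\Omega)\le C\ell B$.
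\end{lemma}

\begin{proof}
Let $b$ attain the minimum in \eqref{eq:trace} for $F$. By \eqref{eq:layer} and
$\Es\le1$,
\begin{equation}\label{eq:strip0}
  \int_{\{\delta\le t\}}|F-b|\,dm\le tB\,\|\nabla F\|_1 .
\end{equation}
Since $m(\delta\le\ell)\ge1/2$, the case $t=\ell$ gives
$|b|\le2\|F\|_1+2\ell B\|\nabla F\|_1$. Together with $m(\delta\le t)\le t/\ell$,
this proves \eqref{eq:strip}.

Now let $|\nabla F|\le1$ and take $t=R\ell$ in \eqref{eq:strip0}. By
Lemma~\ref{lem:layer} and \eqref{eq:milman},
\[
  \|F-b\|_1\le R\ell B+e^{-R/2}\|F-b\|
  \le R\ell B+e^{-R/2}\bigl(CM(\Omega)+\|F-b\|_1\bigr).
\]
For a large absolute $R$ this yields $\|F-b\|_1\le2R\ell B+M(\Omega)/2$. Taking
the supremum over $F$ finishes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
$\kappa\ge c\,\Es$.
\end{lemma}

\begin{proof}
Let $\eps\in(0,1/2)$ be an absolute constant to be fixed below, and put
$s_k=2^{-k}\eps\ell$. Let $p\in L^2$ be locally Lipschitz with
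$\|\delta\nabla p\|<\infty$. Subtract a constant so that $p$ has mean zero on
$\Omega_{s_0}$. This set is convex and has measure at least $1/2$. By
\eqref{eq:milman}, \eqref{eq:subset} and Lemma~\ref{lem:consequences},
\begin{equation}\label{eq:bulk}
  \int_{\Omega_{s_0}}p^2\,dm\le C\ell^2B^2\int_{\Omega_{s_0}}|\nabla p|^2\,dm
  \le C\eps^{-2}B^2\|\delta\nabla p\|^2 .
\end{equation}
Now fix $s=s_k$ with $k\ge1$. Write $\varphi=\varphi_s$, use the smoothing with
$\lambda=\eps/(Bs)$, and let $\xi=T(\varphi p)$. This function is bounded.

\medskip\noindent\emph{Claim 1.}
$\displaystyle\int_{\{s<\delta\le2s\}}p^2\,dm
\le4\lambda^{-2}\int_{\Omega_{s/2}}|\nabla p|^2\,dm+32\|\xi\|_Y^2$.

\smallskip\noindent
The number $b(y)=\xi(y)/T\varphi(y)$ minimizes $\int\varphi\,(p-b)^2dm_y$. Since
$\varphi\le\one_{\Omega_{s/2}}$, Lemma~\ref{lem:gauss}(c) bounds this minimum by
$\lambda^{-2}\int_{\Omega_{s/2}}|\nabla p|^2dm_y$. On the layer
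$\{s<\delta\le2s\}$ we have $\varphi\ge1/2$, so $p^2\le4\varphi(p-b)^2+2b^2$
there. By Lemma~\ref{lem:depth},
$b(y)^2\,m_y(s<\delta\le2s)\le16\,\xi(y)^2$. Integrating over the layer and
averaging over $y$ proves the claim.

\medskip\noindent\emph{Claim 2.}
$\displaystyle\|\xi\|_Y^2\le9\eps^{1/3}\int\varphi\,p^2\,dm$.

\smallskip\noindent
Let $q=T^*\xi$. Then $\|q\|\le\|\xi\|_Y$, and $\|\nabla q\|\le\lambda\|\xi\|_Y$
by Lemma~\ref{lem:gauss}(a). Applying \eqref{eq:strip} to $F=q^2$ gives
\[
  \int_{\{\delta\le t\}}q^2\,dm
  \le\Bigl(6tB\lambda+\frac{2t}\ell\Bigr)\|\xi\|_Y^2
  \le\frac{8\eps t}{s}\,\|\xi\|_Y^2 .
\]
Take $t=\eps^{-2/3}s$. On $\Omega_t$ we have $\varphi\le\eps^{1/3}$, so
$\int\varphi q^2dm\le9\eps^{1/3}\|\xi\|_Y^2$. The claim follows from
$\|\xi\|_Y^2=\int\varphi\,p\,q\,dm$ and the Cauchy--Schwarz inequality.

\medskip
We sum over $k\ge1$. Pointwise, $\sum_k\varphi_{s_k}\le4$ and
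$\sum_{s_k<2\delta}s_k^2\le\frac{16}3\delta^2$. Therefore
\[
  \int_{\{\delta\le s_0\}}p^2\,dm
  \le22\,\eps^{-2}B^2\|\delta\nabla p\|^2+1152\,\eps^{1/3}\|p\|^2 .
\]
Choose $\eps=2304^{-3}$, add \eqref{eq:bulk}, and absorb the last term. We obtain
$\|p-\bar p\|\le\|p\|\le CB\|\delta\nabla p\|$. \qed
\end{proof}

In the opposite direction, \eqref{eq:kappa} first gives a trace bound for
functions that are smooth at a single scale.

\begin{lemma}\label{lem:onescale}
We have $\Ch(\Omega)\ge c\kappa/\ell$. If $\lambda\ge\kappa/\ell$, $s>0$ and $f$
is bounded, then
\begin{equation}\label{eq:onescale}
  \frac1s\int_{\{\delta\le s\}}(Q_\lambda f)^2\,dm
  \le\frac{4\lambda}{\kappa}\,\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:kappa} and Lemma~\ref{lem:layer},
$M(\Omega)\le\|\delta\|/\kappa\le\sqrt2\,\ell/\kappa$. So the first statement
follows from \eqref{eq:milman}.

Suppose that $\bar f=0$. Let $\xi$ be bounded with compact support, and let
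$p=T^*(\xi/w)$. By Lemma~\ref{lem:gauss}(a) and the definition of $w$,
\[
  \|\delta\nabla p\|^2\le\lambda^2\int\delta^2\,T^*(\xi^2/w^2)\,dm
  =\lambda^2\|\xi\|_Y^2 .
\]
Hence $\EE[(\xi\,Tf/w)(Y)]=(f,p)\le\lambda\kappa^{-1}\|f\|\,\|\xi\|_Y$. By
duality, $\|Tf/w\|_Y\le\lambda\kappa^{-1}\|f\|$. Jensen's inequality and
Lemma~\ref{lem:depth} now give
\[
  \frac1s\int_{\{\delta\le s\}}(Q_\lambda f)^2dm
  \le\frac1s\,\EE\bigl[m_Y(\delta\le s)\,Tf(Y)^2\bigr]
  \le2\|Tf\|_Y\|Tf/w\|_Y\le\frac{2\lambda}\kappa\|f\|^2 .
\]
For general $f$, the left-hand side of \eqref{eq:onescale} is thus at most
$4\lambda\kappa^{-1}\|f-\bar f\|^2+2\bar f^2/\ell$. Since
$1/\ell\le\lambda/\kappa$, this proves \eqref{eq:onescale}. \qed
\end{proof}

A general set has features at many scales. The next lemma covers it by smoothed
functions at a total cost controlled by its perimeter. It plays the role of
Gustin's boxing inequality \cite{gustin}, with constants independent of $d$. The
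sets $A_k$ in the proof come from Barozzi's construction of the variational mean
curvature \cite{barozzi}.

\begin{lemma}[Covering]\label{lem:cover}
Let $A\subset\Omega$ have finite perimeter, let $\lambda_0>0$, and put
$\lambda_k=2^k\lambda_0$. There are functions $f_k\colon\Omega\to[0,1]$, $k\ge0$,
such that
\[
  \sum_{k\ge0}\lambda_k\|f_k\|_1\le8\Per(A)+2\lambda_0\,m(A),\qquad
  \sup_{k\ge0}\,Q_{96\lambda_k}f_k\ge c_0\quad\text{a.e. on }A,
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let
\[
  \Phi(\lambda)=\min_{F\subset A}\bigl\{\Per(F)+\lambda\,m(A\setminus F)\bigr\}.
\]
The minimum is attained by compactness in $BV$. Let $A_k$ attain it for
$\lambda=\lambda_k$. Using $A_k$ as a competitor for $\lambda_k/2$ gives
$\Phi(\lambda_k)-\Phi(\lambda_k/2)\ge\frac12\lambda_k\,m(A\setminus A_k)$. Since
$0\le\Phi\le\Per(A)$, it follows that
\begin{equation}\label{eq:telescope}
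  \sum_{k\ge0}\lambda_k\,m(A\setminus A_k)\le2\Per(A).
\end{equation}

Let $\omega\colon\Omega\to[0,1]$ be Lipschitz and put $g=(1-\omega)\one_{A_k}$.
By the coarea formula, $\TV(g)+\lambda_k\int(\one_A-g)\,dm\ge\Phi(\lambda_k)$.
With the product rule, this says that the integral of $\omega$ against the
perimeter measure of $A_k$ is at most
$\int_{A_k}(|\nabla\omega|+\lambda_k\omega)\,dm$. Using the product rule once
more,
\begin{equation}\label{eq:cacc}
  \TV(\omega\one_{A_k})\le\int_{A_k}\bigl(2|\nabla\omega|+\lambda_k\omega\bigr)\,dm .
\end{equation}

We define cutoffs $\omega_k$ that record the part of $\Omega$ not yet covered.
Start with $\omega_0=1$, and set
\begin{gather*}
  f_k=\omega_k\one_{A_k},\qquad G_k=\{Q_{96\lambda_k}f_k\ge1/4\},\\
  \omega_{k+1}=\min\bigl\{(2\omega_k-1)_+,\ \lambda_{k+1}\dist(\cdot,G_k)\bigr\},
\end{gather*}
where $\dist(\cdot,\emptyset)=\infty$. By induction, $\omega_k$ is
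$\lambda_k$-Lipschitz with values in $[0,1]$. Let $a_k=m(A\cap\{\omega_k>0\})$.
Then $\|f_k\|_1\le a_k$, and \eqref{eq:cacc} gives $\TV(f_k)\le3\lambda_ka_k$.

At a point of $A_k$ where $\omega_{k+1}>0$ we have $f_k>1/2$ and
$Q_{96\lambda_k}f_k<1/4$. By Lemma~\ref{lem:gauss}(d), the set of such points has
measure at most
\[
  4\,\|f_k-Q_{96\lambda_k}f_k\|_1\le\frac{8\TV(f_k)}{96\lambda_k}\le\frac{a_k}4 .
\]
Thus $a_{k+1}\le a_k/4+m(A\setminus A_k)$. Multiplying by $\lambda_{k+1}$,
summing, and using \eqref{eq:telescope}, we get
\[
  \sum_{k\ge0}\lambda_ka_k\le2\lambda_0\,m(A)+8\Per(A).
\]
This proves the first assertion.

In particular $a_k\to0$. So for almost every $x\in A$ there is a first $k$ with
$\omega_{k+1}(x)<1$. Then $\omega_k(x)=1$, and hence
$\dist(x,G_k)<1/(2\lambda_k)$. Lemma~\ref{lem:gauss}(b) gives
$Q_{96\lambda_k}f_k(x)\ge e^{-48^2}/16$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
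Lemmas~\ref{lem:reduction} and~\ref{lem:lower} give $\beta\ge c\Es$. For the
upper bound, let $A$ have finite perimeter and $m(A)\le1/2$. Apply
Lemma~\ref{lem:cover} with $\lambda_0=\kappa/\ell$. The first part of
Lemma~\ref{lem:onescale} gives $\lambda_0\,m(A)\le C\Per(A)$. By
\eqref{eq:onescale} and $\|f_k\|^2\le\|f_k\|_1$, for every $s>0$,
\begin{align*}
  \frac{m(A\cap\{\delta\le s\})}{s}
  &\le\frac1{c_0^2}\sum_k\frac1s\int_{\{\delta\le s\}}(Q_{96\lambda_k}f_k)^2\,dm\\
  &\le\frac C\kappa\sum_k\lambda_k\|f_k\|_1\le\frac C\kappa\Per(A).
\end{align*}
Let $f$ be Lipschitz, with median $b$ for the measure $m$. Apply this bound to
the sets $\{f>b+t\}$ and $\{f<b-t\}$ and integrate over $t>0$. The coarea formula
gives
\[
  \frac1s\int_{\{\delta\le s\}}|f-b|\,dm\le\frac C\kappa\,\|\nabla f\|_1 .
\]
Letting $s\to0$ and comparing with \eqref{eq:trace}, we obtain
$\Es\ge c\kappa\ge c\beta/2$. \qed
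\end{proof}

\section{The discrete weak formulation of the Stokes equations in dimension $d$}

We use the scheme of \cite{source} on the grid $\Omega_h=h\{0,\dots,N\}^d$, where
$h=1/N$. The scalar product is $(f,g)_h=h^d\sum fg$, and $\nabla_\pm$ are the
forward and backward differences. The velocity space $V_h$ consists of the vector
fields that vanish at the boundary points. The pressure space is
$P_h=\nabla_-\cdot V_h$. The discrete Babu\v{s}ka--Aziz constant is
\begin{equation}
  \beta_{N,d}=\inf_{p\in P_h}\ \sup_{\bm u\in V_h}
  \frac{(p,\nabla_-\cdot\bm u)_h}{\|p\|_h\,\|\nabla_+\bm u\|_h}.
\end{equation}

\subsection{The discrete Babu\v{s}ka--Aziz inequality}

\begin{theorem}\label{thm:discrete}
For all $d\ge2$ and $N\ge3$ we have $c/d\le\beta_{N,d}\le C/d$.
\end{theorem}

Averaging a continuous field over cell faces preserves its divergence. However,
it multiplies the energy of the diagonal derivatives by a factor of order $d$. We
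therefore need a field whose diagonal derivatives are small.

\begin{lemma}\label{lem:cube}
Let $\Omega$ be a cube with axis-parallel sides and let $g\in L^2_0(\Omega)$.
There is $\bm v\in H^1_0(\Omega)^d$ with $\dv\bm v=g$ and
\[
  \|\nabla\bm v\|^2+d\sum_k\|\partial_kv_k\|^2\le Cd^2\|g\|^2 .
\]
\end{lemma}

\begin{proof}
By scaling we take $\Omega=(-1,1)^d$. Write $x=e^{-a}z$ with $a>0$ and
$z\in\partial\Omega$. Then $dm=e^{-da}\,da\,dm_\partial(z)$ and
$\delta=1-e^{-a}$. For $0\le t\le1/d$, the dilation $R_tp(x)=p(e^{-t}x)$ has norm
at most $\sqrt e$ on $L^2$.

\medskip\noindent\emph{Claim.} $\|p-R_tp\|\le C\sqrt d\;\NN(p)$ for all $p\in L^2$.

\smallskip\noindent
Split $p=p_0+q$ as in Lemma~\ref{lem:reduction}. The contribution of $p_0$ is at
most $C\NN(p)$. For fixed $z$, put $H(a)=e^{-da/2}(\delta|\nabla q|)(e^{-a}z)$.
Since $|z|\le\sqrt d$ and $1/\delta\le1+1/a$,
\[
  e^{-da/2}\,|q-R_tq|(e^{-a}z)
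  \le\sqrt{ed}\int_a^{a+t}\Bigl(1+\frac1b\Bigr)H(b)\,db .
\]
By the inequalities of Young and Hardy, this integral operator has norm at most
$t+2$ on $L^2(0,\infty)$. Hence $\|q-R_tq\|\le C\sqrt d\,\|\delta\nabla q\|$, and
\eqref{eq:split} proves the claim.

\medskip
By density and weak compactness, we may assume that $g$ is a finite sum of
Neumann eigenfunctions. Let $\bm W=\nabla\phi$, where $\Delta\phi=g$ with
homogeneous Neumann conditions. The cosine expansion gives
$\|\nabla\bm W\|=\|g\|$ and $\|\bm W\|\le\|g\|$. Define
\[
  \bm v^1(x)=d\int_0^{\min\{a(x),1/d\}}e^{(d-1)t}\,\bm W(e^tx)\,dt .
\]
This field is Lipschitz and vanishes on $\partial\Omega$. Since
$R_t^*f(x)=e^{dt}(f\one_\Omega)(e^tx)$, its derivatives are
\[
  \partial_jv^1_k=d\int_0^{1/d}R_t^*(\partial_jW_k)\,dt
  +d\,\one_{\{a<1/d\}}\,e^{(d-1)a}\,W_k(z)\,\partial_ja .
\]
As a matrix field, the first term has norm at most $\sqrt e\,\|g\|$. The second
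term vanishes for $j=k$, because $\nabla a$ is normal to the face containing $z$
and $\bm W(z)$ is tangent to it. As $|\nabla a|=e^a$, its squared norm is at most
\[
  ed\int|\bm W|^2\,dm_\partial=ed\int\dv\bigl(x|\bm W|^2\bigr)\,dm
  \le3ed^2\|g\|^2 .
\]
So $\bm v^1$ obeys the required bound. By the claim, for all $p\in L^2$,
\[
  (g-\dv\bm v^1,p)=d\int_0^{1/d}(g,p-R_tp)\,dt\le C\sqrt d\,\|g\|\,\NN(p).
\]
The Hahn--Banach theorem yields $\bm v^2\in H_0^1(\Omega)^d$ with
$\dv\bm v^2=g-\dv\bm v^1$ and $\|\nabla\bm v^2\|\le C\sqrt d\,\|g\|$. We take
$\bm v=\bm v^1+\bm v^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:discrete}]
The constant is scale invariant. We therefore work on $\Z^d$ with unit spacing
and unweighted sums, and extend velocities by zero. Put $n=N-1$ and
$I=\{1,\dots,n\}^d$. Let $F_k$ be the set of points with $x_k=n+1$ and all other
coordinates in $\{1,\dots,n\}$. The edges $(x,x+e_k)$ with $x\in I$ form a
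connected graph on $J=I\cup F_1\cup\dots\cup F_d$. Hence $P_h$ consists of the
functions on $J$ with sum zero. Let
$\NN_h(p)=\sup_{\bm u}(p,\nabla_-\cdot\bm u)/\|\nabla_+\bm u\|$.

We use the bound $\|\nabla_+f\|^2\le4d\|f\|^2$. We also use the inequality
\begin{equation}\label{eq:1d}
  f_0^2\le\frac2j\sum_{i=1}^jf_i^2+2j\sum_{i=1}^j(f_i-f_{i-1})^2,
\end{equation}
which follows by averaging $f_0^2\le2f_i^2+2(f_i-f_0)^2$ over $i$.

\medskip\noindent\emph{Claim.} If $g$ is supported in $I$ and has sum zero, there
is $\bm u\in V_h$ with $\nabla_-\cdot\bm u=g$ and
$\|\nabla_+\bm u\|^2\le Cd\min\{n,d\}\|g\|^2$.

\smallskip\noindent
We give two constructions. First regard $g$ as a function on $(0,n)^d$ that is
constant on the cells $K_x=\prod_i(x_i-1,x_i)$. Take $\bm v$ from
Lemma~\ref{lem:cube} and extend it by zero. Let $u_k(x)$ be the mean of $v_k$ on
the common face of $K_x$ and $K_{x+e_k}$, and let $\hat{\bm v}(x)$ be the mean of
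$\bm v$ on $K_x$. Then $\bm u\in V_h$, $\nabla_-\cdot\bm u=g$, and
\[
  \|\nabla_+\hat{\bm v}\|^2\le\int|\nabla\bm v|^2\,dx,\qquad
  \|\bm u-\hat{\bm v}\|^2\le\sum_k\int|\partial_kv_k|^2\,dx .
\]
Hence $\|\nabla_+\bm u\|^2\le2\|\nabla_+\hat{\bm v}\|^2
+8d\|\bm u-\hat{\bm v}\|^2\le Cd^2\|g\|^2$.

For the second construction, let $\Lambda_k$ be the graph Laplacian of the path
$\{1,\dots,n\}$, acting in the $k$th variable. Its spectral gap is at least
$4/n^2$. Solve $\sum_k\Lambda_k\phi=-g$ on $I$. Put $u_k(x)=\phi(x+e_k)-\phi(x)$
when both points lie in $I$, and $u_k(x)=0$ otherwise. Then
$\nabla_-\cdot\bm u=g$ and $\|\bm u\|^2\le n^2\|g\|^2/4$. Pairs of neighbours
inside $I$ contribute at most
$\sum_{i,k}(\Lambda_i\phi,\Lambda_k\phi)=\|g\|^2$ to $\|\nabla_+\bm u\|^2$. For
the pairs leaving $I$, apply \eqref{eq:1d} with $j=n$ and $f_0=f_1$ at both ends
of each grid line. These pairs contribute at most $4dn^{-1}\|\bm u\|^2+4n\|g\|^2$.
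The total is at most $Cdn\|g\|^2$, which proves the claim.

\medskip\noindent\emph{Lower bound.}
Let $p\in P_h$. Adding a constant on $J$ does not change $\NN_h(p)$ and does not
decrease $\|p\|$. So we may assume instead that $p$ has sum zero on $I$. With
$j=\min\{n,d\}$, the claim gives $\|p\one_I\|^2\le Cdj\,\NN_h(p)^2$. Testing with
$\bm u=-\one_I\nabla_+p$ gives $\|\one_I\nabla_+p\|^2\le4d\,\NN_h(p)^2$. Applying
\eqref{eq:1d} on the lines that end in the sets $F_k$, we get
\[
  \sum_k\|p\one_{F_k}\|^2\le\frac{2d}j\|p\one_I\|^2+2j\|\one_I\nabla_+p\|^2
  \le Cd^2\,\NN_h(p)^2 .
\]
Therefore $\|p\|\le Cd\,\NN_h(p)$.

\medskip\noindent\emph{Upper bound.}
Let $p\in P_h$ equal $x_1$ minus a constant. The variance of $x_1$ on
$I\cup F_2\cup\dots\cup F_d$ is $(n^2-1)/12$. Since $n\ge2$, this gives
\begin{equation}\label{eq:pnorm}
  \|p\|^2\ge c\,n^{d+1}(n+d).
\end{equation}
We have $(p,\nabla_-\cdot\bm u)=-\sum_Iu_1$. So $\NN_h(p)^2=(1,L_d^{-1}1)$, where
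$L_d$ is the positive Dirichlet difference Laplacian on $I$. By the product
structure,
\[
  \NN_h(p)^2=n^d\int_0^\infty\theta(t)^d\,dt,\qquad
  \theta(t)=n^{-1}(1,e^{-tL_1}1).
\]
Since $e^{-tL_1}\le(1+tL_1)^{-1}$,
\[
  n\bigl(1-\theta(t)\bigr)\ge\min_f\bigl\{\|1-f\|^2+t\,(f,L_1f)\bigr\}.
\]
If $t\le n^2$, apply \eqref{eq:1d} to $1-f$, with $f(0)=0$ and
$j=\lceil\sqrt t\,\rceil$. It shows that the minimum is at least
$t/(2j)\ge\min\{t,\sqrt t\}/4$. If $t\ge n^2$, use $L_1\ge4/N^2\ge n^{-2}$. In
both cases $\theta(t)\le\exp(-\min\{t,\sqrt t\}/(4n))$. Consequently
\[
  \NN_h(p)^2\le n^d\Bigl(\frac{4n}d+\frac{32n^2}{d^2}\Bigr)
  \le\frac{32\,n^{d+1}(n+d)}{d^2}.
\]
Together with \eqref{eq:pnorm}, this gives $\beta_{N,d}\le C/d$. \qed
\end{proof}

\subsection{Robustness of the loss}

The first-order Stokes operator is
\begin{equation}
  \Aop(\bm u,\bm\sigma,p)
  =\bigl(-\dv\bm\sigma+\nabla p,\ \bm\sigma-\nabla\bm u,\ \dv\bm u\bigr).
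\end{equation}
On a domain it acts in $(L^2)^d\times(L^2)^{d\times d}\times L^2_0$. It is
defined on the triples with $\bm u\in H_0^1$ and
$-\dv\bm\sigma+\nabla p\in L^2$. On the grid it acts on triples with
$\bm u\in V_h$, $p\in P_h$ and arbitrary $\bm\sigma$. There its first component
uses $\nabla_+$ and is restricted to the interior points, while the other two use
$\nabla_-$. In both settings, following \cite{source}, the loss of an
approximation with error $e$ is
\begin{equation}
  \mathcal L=\sup_{v\ne0}\frac{(e,\Aop^*v)^2}{\|v\|^2+\|\Aop^*v\|^2}.
\end{equation}
On the grid, $e$ is the difference from the exact discrete solution.

\begin{theorem}\label{thm:loss}
Let $\gamma$ be the largest constant for which \eqref{eq:robust} holds for all
$e$. On a bounded convex domain of inradius at most $1/2$ we have
$\gamma\asymp\Es(\Omega)^2$. On the grid $\Omega_h$ with $N\ge3$ we have
$\gamma\asymp d^{-2}$.
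\end{theorem}

\begin{proof}
Let $\beta\le1$ be the relevant Babu\v{s}ka--Aziz constant. In both settings
$\|\bm v\|\le\|\nabla\bm v\|$, by Hardy's inequality or by summation along grid
lines. The equation $\Aop(\bm u,\bm\sigma,p)=(\bm f,\bm H,g)$ means that
$\bm\sigma=\nabla\bm u+\bm H$, that $\dv\bm u=g$, and that
\[
  (\nabla\bm u,\nabla\bm v)-(p,\dv\bm v)=(\bm f,\bm v)-(\bm H,\nabla\bm v)
  \qquad\text{for all }\bm v .
\]
This saddle point problem has a unique solution. Put $r=\|\bm f\|+\|\bm H\|$.
Splitting $\bm u$ into a divergence-free part and its orthogonal complement gives
\[
  \|\nabla\bm u\|\le r+\beta^{-1}\|g\|,\qquad
  \|p\|\le\beta^{-1}\bigl(r+\|\nabla\bm u\|\bigr).
\]
Hence $\|\Aop^{-1}\|\le C\beta^{-2}$.

If $r=0$, then $\bm u$ is the field of least energy with divergence $g$, and
$\|\nabla\bm u\|^2=(p,g)\le\|p\|\,\|g\|$. The supremum of
$\|\nabla\bm u\|/\|g\|$ is $\beta^{-1}$, so $\|\Aop^{-1}\|\ge\beta^{-2}$.

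Substituting $z=\Aop^*v$ shows that
$\mathcal L=\bigl(e,(1+\Aop^{-1}(\Aop^{-1})^*)^{-1}e\bigr)$. Thus
$\mathcal L\le\|e\|^2$ and $\gamma=(1+\|\Aop^{-1}\|^2)^{-1/2}\asymp\beta^2$. It
remains to apply Theorems~\ref{thm:main} and~\ref{thm:discrete}. \qed
\end{proof}

\section{Examples}

Any cut bounds $\Es$ from above, and the divergence theorem bounds it from below.
This makes Theorem~\ref{thm:main} easy to apply. Recall that $\rho$ is the
inradius, $D$ is the diameter, and $\mu$ is the first positive Neumann
eigenvalue.

\subsection{Circumscribed polytopes and boxes}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] Every bounded convex domain satisfies
  \begin{equation}\label{eq:twosided}
    c\,\frac\rho d\sqrt\mu\le\beta
    \le C\,\frac{|\Omega|}{|\partial\Omega|}\sqrt\mu .
  \end{equation}
  In particular, $\beta\asymp\rho\sqrt\mu/d$ for every polytope whose facets all
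  touch an inscribed ball.
\item[(b)] A box with sides $a_1,\dots,a_d$ has
  $1/\beta\asymp(\max_ia_i)\sum_ia_i^{-1}$.
\item[(c)] The infimum of $\beta D/\rho$ over bounded convex domains in $\R^d$
  has order $1/d$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:twosided} follows from Lemmas~\ref{lem:reduction}
and~\ref{lem:onescale} and from \eqref{eq:milman}. For the lower bounds, let
$\bm W$ be a smooth field whose outer normal component is at least $1$ on
$\partial\Omega$. Apply the divergence theorem to $|f-b|\bm W$, where $b$ is a
median of $f$. By \eqref{eq:trace},
\begin{equation}\label{eq:field}
  1/\Es\le\|\dv\bm W\|_\infty/\Ch(\Omega)+\|\bm W\|_\infty .
\end{equation}
Put the origin at the centre of an inscribed ball and take $\bm W=x/\rho$. This
gives $\rho/\Es\le CdM(\Omega)+D$.

To bound $D$, let $F$ be affine with $|\nabla F|=1$ and $\bar F=0$, so that
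$\|F\|_1\le2M(\Omega)$. For $x_0\in\Omega$, the subset $(1-1/d)\Omega+x_0/d$ has
measure at least $1/4$, and $F$ has mean $F(x_0)/d$ on it. Hence
$|F(x_0)|\le8dM(\Omega)$, and so $D\le16dM(\Omega)$. With Theorem~\ref{thm:main}
and \eqref{eq:milman}, this proves \eqref{eq:twosided}. A circumscribed polytope
has $\ell=\rho/d$, which completes (a).

For a centred box, take $W_i=2x_i/a_i$ in \eqref{eq:field}. Then
$\dv\bm W=1/\ell=2\sum_ia_i^{-1}$ and $\sqrt\mu=\pi/\max_ia_i$, while
$|\bm W|\le\sqrt d\le(\max_ia_i)\sum_ia_i^{-1}$. This proves (b).

Since $M(\Omega)\le D$, part (a) gives $\beta\ge c\rho/(dD)$. The product of the
unit ball of $\R^{d-1}$ with $(-1,1)$ has $\rho=1$, $D=2\sqrt2$, $\ell=1/d$ and
$\mu\le\pi^2/4$. So it has $\beta\le C/d$, which proves (c). \qed
\end{proof}

Thus the cube has $\beta\asymp1/d$. The regular simplex with unit edges has
$\rho\asymp1/d$ and $\mu\asymp d^2$ \cite{bw}, so it also has $\beta\asymp1/d$.
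The cross-polytope $\{\sum_i|x_i|<1\}$ has $\rho=d^{-1/2}$ and $\mu\asymp d^2$
\cite{sodin}. So it has $\beta\asymp d^{-1/2}$, the same order as the ball.

\subsection{A thin wedge over a simplex}

The right-hand side of \eqref{eq:twosided} cannot replace $\Es$ in
Theorem~\ref{thm:main}. Let $\Sigma=\{y\in\R^d:y_i>0,\ \sum_iy_i=1\}$, and
consider the $d$-dimensional domain
\[
  \Omega=\{(y,t):y\in\Sigma,\ 0<t<\eps(1/2-y_1)\},
\]
with $\eps$ small depending on $d$. It fills at least $1/8$ of the prism
$\Sigma\times(0,\eps/2)$. Hence $\rho\ge\ell\ge c\eps$, and $\mu\ge cd^2$ by
\eqref{eq:milman} and \eqref{eq:subset}. Cutting off the sliver $\{y_1>1/2-s\}$
and letting $s\to0$ gives $\Es\le\eps$. Therefore $\beta\le C\eps$. The lower
bound in \eqref{eq:twosided} is attained up to a constant, and the upper bound is
too large by a factor of order $d$. Here $\beta$ is decided by an edge in a
region of exponentially small relative volume.

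\section{Conclusions}

On bounded convex domains, the Babu\v{s}ka--Aziz constant and Escobar's
isoperimetric constant agree up to absolute factors in all dimensions. The
stability of the Stokes pressure is thus measured by the area of wall that a cut
of given area can separate. The factors produced by the proof are very large, so
the theorem determines orders of magnitude and does not replace computed bounds
for a given domain in the plane or in space.

For the CRVPINN scheme on the unit cube with $N\ge3$, the discrete
Babu\v{s}ka--Aziz constant has order $1/d$. Its loss is therefore robust in every
dimension, uniformly in the grid. In the worst case, the square root of the loss
underestimates the discrete error by a factor of order exactly $d^2$.

\end{document}
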